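\documentclass[draftcls,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Card}{Card}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Dictionaries with monotone $\ell_1$ solution paths cannot compress}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Call a dictionary monotone if, for every observation, the number of nonzero entries in the optimizer of the $\ell_1$ penalized least-squares problem never drops when the hyperparameter decreases. Duan \emph{et al.} proved that a dictionary is monotone if its inverse Gram matrix is diagonally dominant. Their condition assumes nothing about the signal, but it needs at least as many rows as columns. This paper asks whether any other condition could give the same guarantee in compressed sensing, and answers in the negative. Consider an $m\times n$ dictionary with normalized columns and mutual coherence bounded away from one, for which $\ell_1$ minimization recovers all $k$-sparse vectors, where $k\geqslant C\log^3 n$. We prove that if it is monotone, then $m\geqslant(1-C/k)\,n$. Direct sums of regular simplices show that this is optimal up to the constant. Consequently, every such dictionary that does compress has a signal that is recovered by $\ell_1$ minimization, but on which least angle regression and orthogonal matching pursuit select a wrong atom at the first step. We also determine how much monotonicity survives. Under a restricted isometry constant $\delta$, the number of nonzero entries is monotone up to the factor $1/(1-\delta^2)$ along the sparse part of every path, and this factor is sharp.
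\end{abstract}

\section{Introduction}
Let $A=[a_1,\ldots,a_n]\in\R^{m\times n}$ be a dictionary and $y\in\R^m$ an observation. A standard way to obtain a sparse approximation of $y$ is to solve
\begin{equation}\label{lasso}
u^*(\lambda)\in\argmin_u\Big\{\frac12\|y-Au\|^2+\lambda\|u\|_1\Big\},\qquad\lambda>0 .
\end{equation}
For $y$ in the range of $A$, the limit $\lambda\to0$ is Basis Pursuit:
\begin{equation}\label{bp}
\min_u\|u\|_1\quad\text{subject to}\quad Au=y .
\end{equation}
The Homotopy algorithm \cite{Osborne} follows the piecewise linear \textbf{solution path} $\lambda\mapsto u^*(\lambda)$ downwards from $\lambda=+\infty$. At each breakpoint it adds an index to the active set $\Ic(u)=\{i\,|\,u_i\neq0\}$ or removes one from it. Removals can make the path exponentially long \cite{Mairal}. Without them, Homotopy coincides with Least Angle Regression (LARS) \cite{Efron}, and a generic instance of (\ref{bp}) is solved in at most $m$ greedy steps.

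Two kinds of conditions are known to exclude removals. Donoho and Tsaig \cite{Donoho} allow $m<n$, but require $y=Au$ with $u$ sufficiently sparse. Duan \emph{et al.} \cite{Duan} point out that the sparsity level is seldom known. They prove that $\Card[\Ic(u^*(\lambda))]$ is monotone for \emph{every} $y$ when $(A^TA)^{-1}$ is diagonally dominant (DD); see also \cite{Efron,Meinshausen,TibTaylor}. This second condition forces $m\geqslant n$, whereas the motivating application is compressed sensing, where $m\ll n$. It is thus natural to ask for both properties at once: \textbf{can one design a compressed sensing matrix whose solution path is monotone for every observation?}

Earlier results do not decide this question. For Gaussian dictionaries and random data, the proportion of nonzero entries is asymptotically monotone \cite{Mousavi}. Gonz\'alez-Sanz \emph{et al.} \cite{Gonzalez} give a geometric criterion for the monotonicity of quadratically regularized linear programs, but it does not say which sizes $(m,n)$ are possible. Known obstructions to greedy recovery \cite{Rauhut} and to verifiable recovery conditions \cite{Juditsky} appear only when the sparsity level $k$ reaches the order of $\sqrt m$. They leave room for very strong compression when $k$ is smaller.

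In this paper we prove that a monotone dictionary with no nearly parallel columns, which recovers all $k$-sparse vectors, must satisfy
\[
n-m=O(n/k)
\]
as soon as $k$ exceeds a multiple of $\log^3n$. It can therefore save only a vanishing fraction of the measurements, while $m=O(k\log(n/k))$ measurements suffice without monotonicity \cite{FR}. The order $n/k$ is attained. We complement this negative result by a positive one: under the restricted isometry property, the number of nonzero entries is monotone up to a factor which we determine exactly.

The rest of the paper has four parts. Sec.~\ref{sec2} gives the necessary condition, its proof, and the example showing that it is sharp. Sec.~\ref{sec3} relates it to existing conditions. Sec.~\ref{sec4} treats approximate monotonicity, and Sec.~\ref{sec5} concludes.

\section{Necessary condition}\label{sec2}

\begin{definition}[Notations]
We assume $n\geqslant3$, and $\log$ is the natural logarithm. For an index set $S$, $A_S$ is the submatrix of the columns in $S$, $G_S=A_S^TA_S$, $P_S$ is the orthogonal projector onto the range of $A_S$, and $P_S^\perp=I-P_S$. The Euclidean and spectral norms are written $\|\cdot\|$. For a matrix $M$, $|M|$ is the matrix of absolute values, $\|M\|_{\max}$ is its largest entry, and $\|M\|_F$ is the Frobenius norm. The $e_j$ are the coordinate vectors and $\one$ is the all-ones vector. Inequalities and minima between vectors or matrices are entrywise. For normalized columns, $\mu=\max_{i\neq j}|\ip{a_i}{a_j}|$ is the mutual coherence.
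\end{definition}

Recall that $u$ is an optimizer of (\ref{lasso}) if and only if its residual $r=y-Au$ satisfies
\begin{equation}\label{kkt}
\|A^Tr\|_\infty\leqslant\lambda,\qquad \ip{a_i}{r}\,u_i=\lambda|u_i|\quad(i=1,\ldots,n).
\end{equation}
This residual is the projection of $y$ onto $\{r\,|\,\|A^Tr\|_\infty\leqslant\lambda\}$. It is common to all optimizers and continuous in $\lambda$.

\begin{definition}
$A$ is \textbf{monotone} if, for every $y$, optimizers $u^*(\lambda)$ can be chosen so that $\Card[\Ic(u^*(\lambda))]$ is a nonincreasing function of $\lambda$.
\end{definition}

This is a weak requirement. The optimizers need not be unique, and the active sets need not be nested.

\begin{definition}
A sign vector $x\in\{0,\pm1\}^n$ is \textbf{identifiable} if it is the unique solution of (\ref{bp}) for $y=Ax$. $A$ has \textbf{recovery level} $k$ if all sign vectors with at most $k$ nonzero entries are identifiable.
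\end{definition}

\begin{lemma}[\cite{Fuchs}, {\cite[Theorem 4.30]{FR}}]\label{lem:id}
Let $u\in\R^n$ have sign vector $x$ and support $S$. The following are equivalent:
\begin{enumerate}
\item[(a)] $u$ is the unique solution of (\ref{bp}) for $y=Au$;
\item[(b)] $|\ip{x}{z}|<\|z_{S^c}\|_1$ for all nonzero $z\in\ker A$;
\item[(c)] $A_S$ is injective, and some $\theta$ satisfies $A_S^T\theta=x_S$ and $\|A_{S^c}^T\theta\|_\infty<1$.
\end{enumerate}
\end{lemma}

So recovery level $k$ means that (\ref{bp}) recovers every $k$-sparse vector. By (b), an identifiable sign vector remains identifiable when some of its entries are set to zero.

\subsection{A criterion for monotonicity}
For an identifiable $x$ with support $S$, let $p(x)=A_SG_S^{-1}x_S$ be the equiangular vector, with $p(0)=0$. Define
\[
\Lambda=\Lambda(A)=\max\big\{\|A^Tp(x)\|_\infty\ \big|\ x\text{ identifiable}\big\}.
\]
If $A$ has recovery level $k\geqslant1$, then $\Lambda\geqslant1$. For $i\in S$, let $x^{(i)}$ be $x$ with its $i$-th entry set to zero. Block inversion of $G_S$ gives
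\begin{equation}\label{block}
x_i\,(G_S^{-1}x_S)_i=(G_S^{-1})_{ii}\,\big(1-x_i\ip{a_i}{p(x^{(i)})}\big).
\end{equation}
We say that $A$ is in \textbf{general position} if, whenever $\|A^T\theta\|_\infty\leqslant1$, the columns with $|\ip{a_i}{\theta}|=1$ are linearly independent. The path is then unique, continuous and piecewise linear \cite{Mairal}.

\begin{theorem}\label{thm:crit}
If $A$ is monotone, then $\Lambda\leqslant1$. Conversely, if $A$ is in general position and $\Lambda\leqslant1$, then every $|u_i^*(\lambda)|$ is nonincreasing in $\lambda$ for every $y$, so $A$ is monotone.
\end{theorem}

\begin{proof}
Let $x$ be identifiable with support $S$, and suppose $\|A^Tp(x)\|_\infty>1$. Take $\theta$ as in Lemma~\ref{lem:id}(c), and put $y=TAx+\theta$ with $T>0$. By (\ref{kkt}), $Tx$ is the unique optimizer at $\lambda=1$.

Fix $\lambda>1$, independent of $T$, so large that $\|A^T(\lambda p(x)+P_S^\perp\theta)\|_\infty>\lambda$. No optimizer at $\lambda$ has sign vector $x$, because its residual would be $\lambda p(x)+P_S^\perp\theta$. Let $Tx+h$ be any optimizer at $\lambda$, and let $c=1-\|A_{S^c}^T\theta\|_\infty>0$. We have $\|Tx+h\|_1-\|Tx\|_1\geqslant\ip{\theta}{Ah}+c\|h_{S^c}\|_1$. Comparing the objective at $Tx+h$ and at $Tx$ gives
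\[
\tfrac12\|Ah\|^2+(\lambda-1)\ip{\theta}{Ah}+\lambda c\|h_{S^c}\|_1\leqslant0 .
\]
Hence $Ah$ and $h_{S^c}$ are bounded independently of $T$, and so is $h_S$, since $A_S$ is injective. For large $T$, every optimizer at $\lambda$ therefore has the signs of $x$ on $S$, and must have an additional nonzero entry. So $A$ is not monotone.

For the converse, apply Lemma~\ref{lem:id}(c) with $\theta=r/\lambda$. The signs of the correlations equal to $\pm\lambda$ form an identifiable vector, so $x=\sign u^*(\lambda)$ and all the $x^{(i)}$ are identifiable too. On a linear piece with support $S$, $du_S^*/d\lambda=-G_S^{-1}x_S$. By (\ref{block}), $d|u_i^*|/d\lambda\leqslant0$. Continuity extends this to the whole path.
\end{proof}

\begin{remark}
Theorem~\ref{thm:crit} is the counterpart, for the cardinality, of the criterion in \cite{Gonzalez}, which asks every face of a polytope to contain the point of minimum norm of its affine hull. It serves here only as a starting point.
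\end{remark}

\subsection{Main result}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $A\in\R^{m\times n}$ have normalized columns, mutual coherence $\mu<1$ and recovery level
$k\geqslant C(1-\mu)^{-4}\log^3n$. If $A$ is monotone, then
\[
n-m\leqslant\frac{C}{(1-\mu)^2}\,\frac nk .
\]
\end{theorem}

The coherence need not be small: $\mu\leqslant0.99$ is enough to obtain $n-m=O(n/k)$. The next proposition shows that this order cannot be improved.

\begin{proposition}\label{prop:sharp}
For all $n$ and $k\geqslant1$, there is a monotone dictionary with normalized columns, $\mu\leqslant1/(2k)$, recovery level $k$ and $n-m=\lfloor n/(2k+1)\rfloor$.
\end{proposition}

\begin{proof}
First let $n=2k+1$, and let the columns be the vertices of a regular simplex inscribed in the unit sphere of $\R^{2k}$. Then $\mu=1/(2k)$ and $\ker A$ is spanned by $\one$. Any $2k$ columns are independent. The entries of $A^T\theta$ sum to zero and $n$ is odd, so they cannot all equal $\pm1$. Hence $A$ is in general position.

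By Lemma~\ref{lem:id}(b), $x$ with support $S$ is identifiable if and only if $|\sum_ix_i|<n-|S|$. This holds when $|S|\leqslant k$. By symmetry, the entries of $A^Tp(x)$ outside $S$ are equal, so their common value is $-\sum_ix_i/(n-|S|)$. Thus $\Lambda=1$, and $A$ is monotone by Theorem~\ref{thm:crit}.

For general $n$, take the orthogonal direct sum of $\lfloor n/(2k+1)\rfloor$ such simplices and of an identity matrix. Problems (\ref{lasso}) and (\ref{bp}) split over the blocks.
\end{proof}

We deduce Theorem~\ref{thm:main} from a more general bound, which covers unnormalized columns and dictionaries that are not monotone.

\begin{theorem}\label{thm:gen}
There is an absolute constant $C$ with the following property. Let $A$ have recovery level $k\geqslant1$ and columns of norm at most one. Suppose that each column is at distance at least $\alpha>0$ from the span of any $k$ or fewer other columns. If $k\geqslant C\Lambda^5\alpha^{-8}\log^3n$, then
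\[
n-m\leqslant C\,\frac{\Lambda^3}{\alpha^4}\,\frac nk .
\]
\end{theorem}

The proof uses random sign vectors with far more than $k$ nonzero entries, and it alternates between two implications. If such vectors are usually identifiable at some density, then the bound on $\Lambda$ forces $A^T$ to have an approximate right inverse (Lemma~\ref{lem:energy}). An approximate right inverse in turn makes them identifiable at twice the density (Lemmas~\ref{lem:cert} and \ref{lem:ridge}). Starting from a negligible density we reach a constant one, where the inverse is so accurate that $A$ has nearly full column rank.

Until the end of the proof we work under the hypotheses of Theorem~\ref{thm:gen}, with $k\geqslant2$, and we put
\[
\rho=3\Lambda/\alpha^2\geqslant3,\qquad\nu=\rho^2/k .
\]
We shall use the following form of the exact recovery condition of \cite{Tropp04}. If $|J|\leqslant k$, $j\notin J$ and $P_Ja_j=A_J\beta$, then
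\begin{equation}\label{erc}
\|\beta\|_1\leqslant\Lambda .
\end{equation}
Indeed, $\ip{\beta}{x_J}=\ip{a_j}{p(x)}\leqslant\Lambda$ for every sign vector $x$ with support $J$.

\begin{lemma}[Approximate dual basis]\label{lem:dual}
There is a matrix $B=[b_1,\ldots,b_n]\in\R^{n\times n}$ such that the vectors $v_j=Ab_j$ satisfy
\[
\|b_j\|_1\leqslant\rho,\qquad\ip{a_j}{v_j}=1,\qquad|\ip{a_l}{v_j}|\leqslant\rho/k\quad(l\neq j).
\]
Moreover, there is a symmetric matrix $\bar B$ with $|\bar B|\leqslant|B|$, $|B-\bar B|\leqslant|B|$ and $\|B-\bar B\|_{\max}\leqslant2\nu$.
\end{lemma}

\begin{proof}
Fix $j$, and let $F(s)$ be the minimum of $\|P_J^\perp a_j\|^2$ over the sets $J$ with $j\notin J$ and $|J|\leqslant s$. We first use Maurey's sampling argument \cite{Pisier}. Let $J$ attain $F(k)$ and write $P_Ja_j=A_J\beta$. By (\ref{erc}), we may define a random vector equal to $\Lambda\sign(\beta_i)a_i$ with probability $|\beta_i|/\Lambda$, and to zero with the remaining probability. Its mean is $P_Ja_j$ and its norm is at most $\Lambda$. Averaging $s$ independent copies shows that $F(s)\leqslant F(k)+\Lambda^2/s$.

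In particular $F(\lfloor k/2\rfloor)-F(k)\leqslant3\Lambda^2/k$, so $F(s)-F(s+1)\leqslant6\Lambda^2/k^2$ for some $s<k$. Let $r=P_J^\perp a_j$, where $J$ now attains $F(s)$. For $l\neq j$,
\[
F(s+1)\leqslant\|r-\ip{a_l}{r}a_l\|^2\leqslant F(s)-\ip{a_l}{r}^2 ,
\]
hence $|\ip{a_l}{r}|\leqslant3\Lambda/k$. Also $\ip{a_j}{r}=\|r\|^2\geqslant\alpha^2$. By (\ref{erc}), $r$ is a combination of columns whose coefficients have $\ell_1$ norm at most $1+\Lambda$. So $v_j=r/\|r\|^2$ has the stated properties.

Finally, $\ip{v_i}{v_j}=\sum_l\ip{a_l}{v_i}B_{lj}$ differs from $B_{ij}$ by at most $\nu$. Let
\[
\bar B_{ij}=\sign\ip{v_i}{v_j}\cdot\max\{|\ip{v_i}{v_j}|-\nu,\,0\}.
\]
This matrix is symmetric, and $\bar B_{ij}$ lies between $0$ and $B_{ij}$, within $2\nu$ of $B_{ij}$.
\end{proof}

For $q\in[0,1]^n$, consider the random sign vector $x$ with independent entries such that $\Pro(x_i=1)=\Pro(x_i=-1)=q_i/2$. We call $q$ \textbf{good} if $x$ is identifiable with probability at least $0.99$. For any nonnegative vector $q$, define
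\begin{equation}\label{phi}
\Phi_j(q)=\min_{w\in\R^m}\Big\{\|w-v_j\|^2+\sum_lq_l\,(A^Tw-e_j)_l^2\Big\}.
\end{equation}
Clearly
\begin{equation}\label{scale}
\Phi_j(q')\leqslant c\,\Phi_j(q)\qquad\text{if }q'\leqslant cq\text{ and }c\geqslant1 .
\end{equation}

\begin{lemma}\label{lem:energy}
If $q$ is good, then $\Phi_j(q)\leqslant44\Lambda\nu$ for every $j$.
\end{lemma}

\begin{proof}
Write $v=v_j$ and $L=2\Lambda\nu$.

\emph{Step 1: a random set of columns captures little of $v$.} We bias the signs by discarding entries, as in the derandomization argument of \cite{Candes}. Let $\sigma_i\in\{\pm1\}$, $i\neq j$, be independent of each other and of $x$, with means
\[
\bar\sigma_i=\frac{k}{2\rho}\ip{a_i}{v}\in[-\tfrac12,\tfrac12].
\]
Let $S=\{i\neq j\,|\,x_i=\sigma_i\}$, and let $x'$ equal $\sigma$ on $S$ and zero elsewhere. Whatever $\sigma$ is, $S$ contains each $i\neq j$ independently with probability $q_i/2$. So $S$ is independent of $\sigma$. Furthermore, $x'$ is identifiable whenever $x$ is. By Markov's inequality, with probability at least $0.88$ the set $S$ satisfies
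\[
\Pro(x'\text{ is not identifiable}\mid S)<1/12 .
\]

Fix such a set $S$. Then $A_S$ is injective, and $Y=\ip{v}{A_SG_S^{-1}\sigma_S}$ is a linear function of $\sigma$ with mean $\frac{k}{2\rho}\|P_Sv\|^2$. Let $X=Y-\Ex Y$. The fourth central moment of $\sigma_i$ is $(1-\bar\sigma_i^2)(1+3\bar\sigma_i^2)\leqslant3(1-\bar\sigma_i^2)^2$, so $\Ex X^4\leqslant3(\Ex X^2)^2$. By the H\"older and Cauchy--Schwarz inequalities,
\[
\tfrac13\Ex X^2\leqslant(\Ex|X|)^2=4\,(\Ex\max\{X,0\})^2\leqslant4\,\Ex X^2\,\Pro(X>0).
\]
Thus $\Pro(X\geqslant0)\geqslant1/12$, which also holds if $X$ is identically zero. So for some $\sigma$, the vector $x'$ is identifiable and $Y\geqslant\Ex Y$. For this $\sigma$, $Y=\ip{b_j}{A^Tp(x')}\leqslant\rho\Lambda$. We conclude that $\|P_Sv\|^2\leqslant L$.

\emph{Step 2: some residual has small correlations.} For $t\in[0,1]$, let $S_t$ contain each $i\neq j$ independently with probability $tq_i/2$. Call a set $S\not\ni j$ \emph{light} if $\|P_Sv\|^2\leqslant L$. Subsets of light sets are light, so by Step 1 each $S_t$ is light with probability at least $1/2$.

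Put $f(S)=\min\{\|P_Sv\|^2,5L\}$ and $c_l(S)=\ip{a_l}{P_S^\perp v}$. Adding $l$ to $S$ increases $\|P_Sv\|^2$ by at least $c_l(S)^2$. If $S$ is light and $l\neq j$, then $|c_l(S)|\leqslant\rho/k+\sqrt L\leqslant2\sqrt L$, and therefore $f(S\cup\{l\})-f(S)\geqslant c_l(S)^2$. Let $D$ be the minimum of $\sum_{l\neq j}q_lc_l(S)^2$ over light sets. Since $f$ is nondecreasing,
\[
\frac{d}{dt}\Ex f(S_t)=\sum_{l\neq j}\frac{q_l}2\,\Ex\big[f(S_t\cup\{l\})-f(S_t\setminus\{l\})\big]
\geqslant\sum_{l\neq j}\frac{q_l}2\,\Ex\big[f(S_t\cup\{l\})-f(S_t)\big]\geqslant\frac D4 .
\]
Integrating over $[0,1]$ gives $D\leqslant20L$. Take a light set $S$ attaining $D$, and $w=P_S^\perp v$. Both $\|w-v\|^2$ and $(\ip{a_j}{w}-1)^2$ are at most $L$. Hence $\Phi_j(q)\leqslant22L$.
\end{proof}

\begin{lemma}\label{lem:cert}
Let $c_0=10^{-8}$, $q\in[0,1]^n$ and $Q=\diag(q)$. Suppose that for some $W\in\R^{m\times n}$, the matrix $E=A^TW-I$ satisfies $\|Q^{1/2}EQ^{1/2}\|\leqslant c_0$ and
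\[
\|E\|_{\max}\leqslant\frac{c_0}{\log n},\qquad
\max_j\sum_lq_lE_{lj}^2\leqslant\frac{c_0}{\log n},\qquad
\max_l\sum_jq_jE_{lj}^2\leqslant\frac{c_0}{\log n}.
\]
Then $q$ is good.
\end{lemma}

\begin{proof}
This is a weighted, nonsymmetric version of the random subdictionary argument of \cite{Tropp08,CandesPlan}. A complete proof is given in the Appendix.
\end{proof}

Small values of $\Phi_j$ control the columns of $E$, but Lemma~\ref{lem:cert} also needs its rows and its norm. The difficulty is that a few atoms may occur in many of the $v_j$. We compensate by giving such atoms a larger weight. The columns of $|B|$ sum to at most $\rho$, so the series
\[
g=\sum_{s\geqslant0}\Big(\frac{|B|}{2\rho}\Big)^s\one
\]
converges, with $g\geqslant\one$ and $|B|g\leqslant2\rho g$. For $t>0$, let $\gamma(t)=\min\{tg,\,2\rho\one\}$.

\begin{lemma}\label{lem:ridge}
Let $\gamma=\gamma(t)$, $\Gamma=\diag(\gamma)$ and $\tau\geqslant\nu$. If $\Phi_j(\gamma)\leqslant\tau$ for all $j$, then there is a matrix $W$ such that $E=A^TW-I$ satisfies, for all $j$ and $l$:
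\begin{enumerate}
\item[(a)] $\|E\|_{\max}\leqslant3\sqrt\tau$ and $\sum_i\gamma_iE_{ij}^2\leqslant4\tau$;
\item[(b)] $\|\Gamma^{1/2}E\Gamma^{1/2}\|\leqslant6\rho$ and $\sum_i\gamma_iE_{li}^2\leqslant9\rho^2$;
\item[(c)] $\sum_i\gamma_iE_{li}^2\leqslant36\tau$, provided that $t\geqslant2\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call an index $l$ \emph{saturated} if $\gamma_l=2\rho$. Let $B'$ have the rows of $\bar B$ at the saturated indices and the rows of $B$ elsewhere. Define
\[
R=(I+A\Gamma A^T)^{-1},\qquad Z=B'+\Gamma,\qquad W=RAZ=[w_1,\ldots,w_n].
\]
The singular value decomposition of $A\Gamma^{1/2}$ shows that
\begin{equation}\label{res}
\|\Gamma^{1/2}A^TRA\Gamma^{1/2}\|\leqslant1,\qquad\|\Gamma^{1/2}A^TR\|\leqslant\tfrac12 .
\end{equation}

(a) The minimizer in the definition of $\Phi_j(\gamma)$ is $RA(b_j+\gamma_je_j)=w_j+d$, where $d=RAz$ and $z=(B-B')e_j$. The vector $z$ is supported on saturated indices, with $\|z\|_\infty\leqslant2\nu$ and $\|z\|_1\leqslant\rho$. By (\ref{res}),
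\[
\|d\|^2+\|\Gamma^{1/2}A^Td\|^2=z^TA^TRAz\leqslant\|\Gamma^{-1/2}z\|^2\leqslant\nu .
\]
The triangle inequality then gives
\[
\|w_j-v_j\|^2+\sum_i\gamma_iE_{ij}^2\leqslant(\sqrt\tau+\sqrt\nu)^2\leqslant4\tau .
\]
In particular, $|E_{ij}|\leqslant\rho/k+\|w_j-v_j\|\leqslant3\sqrt\tau$.

(b) We claim that $|B'|\gamma\leqslant2\rho\gamma$. If $l$ is not saturated, then $(|B'|\gamma)_l\leqslant t(|B|g)_l\leqslant2\rho\gamma_l$. If $l$ is saturated, the symmetry of $\bar B$ gives $(|B'|\gamma)_l\leqslant\gamma_l\sum_i|\bar B_{il}|\leqslant\rho\gamma_l$. This proves the claim. For any vector $\xi$, the Cauchy--Schwarz inequality now yields
\[
\sum_l\frac1{\gamma_l}\Big(\sum_iB'_{li}\gamma_i^{1/2}\xi_i\Big)^2\leqslant2\rho\sum_{l,i}|B'_{li}|\,\xi_i^2\leqslant2\rho^2\|\xi\|^2 .
\]
Hence $M=\Gamma^{-1/2}Z\Gamma^{1/2}$ has norm at most $4\rho$. We have
\[
\Gamma^{1/2}(E+I)\Gamma^{1/2}=\Gamma^{1/2}A^TRA\Gamma^{1/2}M,\qquad
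\Gamma^{1/2}(E+I)^Te_l=M^T\Gamma^{1/2}A^TRa_l .
\]
By (\ref{res}), these have norms at most $4\rho$ and $2\rho$. Since $\|\Gamma\|\leqslant2\rho$ and $\sqrt{2\rho}\leqslant\rho$, (b) follows.

(c) All indices are now saturated, so $\Gamma=2\rho I$ and $Z=\bar B+2\rho I$ is symmetric. Also $\|Z\|\leqslant3\rho$, and $\|Z^{-1}e_l\|_1\leqslant1/\rho$ by the Neumann series. Since $E=(A^TRA)Z-I$ and $A^TRA$ is symmetric, $E^T=ZEZ^{-1}$. Therefore $\|E^Te_l\|\leqslant3\max_j\|Ee_j\|$, and (c) follows from (a).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:gen}}]
Put
\[
\varepsilon=\frac{c_0}{9\rho^2\log n},\qquad\tau=\frac{88\Lambda\nu}{\varepsilon}=\frac{792\,\Lambda\rho^4\log n}{c_0k}\geqslant\nu .
\]
Since $\Lambda\rho^4=81\Lambda^5\alpha^{-8}$, the hypothesis on $k$ with $C$ large enough gives $k\geqslant2$ and $3\sqrt\tau\leqslant c_0/\log n$.

For small $t$, the vector $\varepsilon\gamma(t)$ is good, because $x=0$ with probability at least $0.99$. Suppose that $\varepsilon\gamma(t)$ is good for some $t$. As $\gamma(2t)\leqslant2\gamma(t)$, Lemma~\ref{lem:energy} and (\ref{scale}) give
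\begin{equation}\label{ind}
\Phi_j(\gamma(2t))\leqslant\tau\qquad(j=1,\ldots,n).
\end{equation}
Parts (a) and (b) of Lemma~\ref{lem:ridge} then provide all the hypotheses of Lemma~\ref{lem:cert} for $q=\varepsilon\gamma(2t)$. So $\varepsilon\gamma(2t)$ is good. By induction, (\ref{ind}) holds for some $t\geqslant\rho$.

For this $t$ we have $\gamma(2t)=2\rho\one$, and part (c) is available as well. Take
\[
q^*=\frac{c_0}{6\rho}\,\gamma(2t)=\frac{c_0}{3}\one .
\]
The norm condition of Lemma~\ref{lem:cert} holds by (b), and the entrywise condition by (a). The weighted row and column sums are at most $2\tau\leqslant c_0/\log n$ by (a) and (c). Hence $q^*$ is good.

Apply Lemma~\ref{lem:energy} to $q^*$, and let the columns of $W^*$ be the minimizers in (\ref{phi}). Summing over $j$,
\[
\frac{c_0}3\,\|A^TW^*-I\|_F^2\leqslant44\Lambda\nu n .
\]
The kernel of $A^TW^*$ has dimension at least $n-m$, so $\|A^TW^*-I\|_F^2\geqslant n-m$. Since $\Lambda\nu=9\Lambda^3/(\alpha^4k)$, the theorem follows.
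\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
By Theorem~\ref{thm:crit}, $\Lambda=1$. Inequality (\ref{erc}) uses only the recovery level. For $|J|\leqslant k$ and $j\notin J$, it gives
\[
\|P_Ja_j\|^2=\sum_{i\in J}\beta_i\ip{a_i}{a_j}\leqslant\mu .
\]
So Theorem~\ref{thm:gen} applies with $\alpha^2=1-\mu$.
\end{proof}

\section{Connection with other conditions}\label{sec3}

\subsection{Connection with Duan \emph{et al.}'s condition}
If $A$ has full column rank, it is in general position and every sign vector is identifiable. By (\ref{block}), $\Lambda\leqslant1$ then means that $x_i(G_S^{-1}x_S)_i\geqslant0$ for all $x$ and all $i\in S$, that is, every $G_S^{-1}$ is DD. By \cite[Lemma 1]{Duan}, this holds if and only if $(A^TA)^{-1}$ is DD. In this case Theorem~\ref{thm:crit} thus reduces to the condition of \cite{Duan}, which is the nonstrict form of the positive cone condition of \cite{Efron}.

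When $m<n$, many sign vectors are not identifiable and impose no constraint. Proposition~\ref{prop:sharp} exploits exactly this freedom. Theorem~\ref{thm:main} shows that, up to a constant factor, it cannot be exploited any further.

\subsection{Connection with Donoho and Tsaig's condition}
For normalized columns and $k<(1+\mu^{-1})/2$, the dictionary has recovery level $k$ \cite{Tropp04}, and Homotopy finds each $k$-sparse vector in $k$ steps \cite{Donoho}. Random dictionaries achieve coherence $\mu$ with $m=O(\mu^{-2}\log n)$ rows. The next result gives the cost of dropping the sparsity assumption.

\begin{corollary}
There are absolute constants $c,C>0$ such that every monotone dictionary with normalized columns and $\mu\leqslant c/\log^3n$ satisfies $m\geqslant(1-C\mu)\,n$.
\end{corollary}

\begin{proof}
The case $\mu=0$ is trivial. Otherwise, apply Theorem~\ref{thm:main} with $k=\lfloor1/(2\mu)\rfloor$.
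\end{proof}

By Proposition~\ref{prop:sharp}, the dependence on $\mu$ is optimal.

\begin{remark}
Random dictionaries with $m=O(k^2\log n)$ rows have monotone paths for all noiseless $k$-sparse signals. So no argument that examines only such signals can prove Theorem~\ref{thm:main}. This is why the proof has to construct much larger identifiable supports.
\end{remark}

\subsection{Connection with the irrepresentable condition and greedy selection}
The inequality $\|A^Tp(x)\|_\infty\leqslant1$ is the nonstrict form of Fuchs's condition \cite{Fuchs}, known in statistics as the irrepresentable condition \cite{ZhaoYu}. Along a linear piece of the path with sign vector $x$, the derivative of $A^Tr$ with respect to $\lambda$ is $A^Tp(x)$. Hence $\Lambda\leqslant1$ is also the unit slope bound on which the strong screening rules of \cite{Strong} are based. Theorem~\ref{thm:gen} shows that compression makes these conditions fail by a wide margin.

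\begin{corollary}
Let $A$, $k$ and $\alpha$ be as in Theorem~\ref{thm:gen}, with no lower bound imposed on $k$, and let $m\leqslant n/2$. Then, for an absolute constant $c>0$,
\[
\Lambda\geqslant c\,\big(\alpha^8k/\log^3n\big)^{1/5}.
\]
Moreover, whenever $\Lambda>1$, there is a vector $u$ recovered by (\ref{bp}) such that all the atoms most correlated with $Au$ lie outside $\Ic(u)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:gen}, either $k<C\Lambda^5\alpha^{-8}\log^3n$ or $k\leqslant2C\Lambda^3\alpha^{-4}$. Both imply the first claim.

For the second, take an identifiable $x$ with $\|A^Tp(x)\|_\infty>1$ and minimal support $S$. Let $u_S=G_S^{-1}x_S$ and $u_{S^c}=0$. By (\ref{block}) and minimality, $x_iu_i\geqslant0$ on $S$, so $\sign u$ is identifiable. The correlations of $Au=p(x)$ have modulus one on $S$, and one of them is larger outside $S$.
\end{proof}

On such a signal, LARS and orthogonal matching pursuit start with a wrong atom, and Homotopy has to remove it later. The proof of Theorem~\ref{thm:main} uses monotonicity only through $\Lambda=1$. So such a signal exists for every dictionary that meets the other hypotheses of that theorem and violates its conclusion.

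\section{Sufficient condition for approximate monotonicity}\label{sec4}
We now show that compression is compatible with monotonicity up to a constant factor, again without any assumption on $y$. Recall that $A$ has the \textbf{restricted isometry property} of order $K$ with constant $\delta<1$ if $\|G_S-I\|\leqslant\delta$ whenever $|S|\leqslant K$. Under this property, the sparsity of the optimizer is known to be comparable to that of an underlying sparse signal \cite{Foucart}. The next theorem instead compares two points of the path. Its constant also occurs in the recovery threshold of Cai and Zhang \cite{CaiZhang}.

\begin{theorem}\label{thm:rip}
Let $A$ have the restricted isometry property of order $K$ with constant $\delta$. For any $y$ and $\lambda>\lambda'>0$, let $u$ and $u'$ be optimizers of (\ref{lasso}) at $\lambda$ and $\lambda'$. If $\Card[\Ic(u')]<(1-\delta^2)K$, then
\[
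\Card[\Ic(u)\cup\Ic(u')]\leqslant\frac{\Card[\Ic(u')]}{1-\delta^2}.
\]
For each $\delta\in(0,1)$ the factor is the best possible, even if the left-hand side is replaced by $\Card[\Ic(u)]$.
\end{theorem}

\begin{proof}
Let $r$ and $r'$ be the residuals, $S'=\Ic(u')$, $\Delta=\lambda-\lambda'$ and
\[
\Jc(\lambda)=S'\cup\{i\ |\ |\ip{a_i}{r}|=\lambda\}.
\]
This set contains $\Ic(u)\cup S'$ for every optimizer $u$ at $\lambda$.

Assume first that $|\Ic(u)\cup S'|<K$. Choose $U$ with $\Ic(u)\cup S'\subseteq U\subseteq\Jc(\lambda)$ and $|U|=\min\{K,|\Jc(\lambda)|\}$. Put $h=u'-u$ and $d=A^TAh=A^T(r-r')$. Since $h$ is supported on $U$,
\begin{equation}\label{sector}
\sum_{i\in U}\big[(d_i-h_i)^2-\delta^2h_i^2\big]\leqslant0 .
\end{equation}
By (\ref{kkt}), $d_ih_i\leqslant\Delta(|u_i'|-|u_i|)$ for every $i$. There are two cases.

(1) If $i\in U\setminus S'$, then $d_ih_i\leqslant0$ and $|d_i|\geqslant\Delta$. So the $i$-th term of (\ref{sector}) is at least $\Delta^2$.

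(2) If $i\in S'$, then $d_ih_i\leqslant\Delta|h_i|$, so $|h_i|\leqslant z+\Delta$ with $z=|d_i-h_i|$. The $i$-th term is at least $z^2-\delta^2(z+\Delta)^2\geqslant-\delta^2\Delta^2/(1-\delta^2)$.

\noindent It follows that $|U|\leqslant|S'|/(1-\delta^2)<K$. Hence $U=\Jc(\lambda)$, and
\begin{equation}\label{gap}
|\Jc(\lambda)|\leqslant|S'|/(1-\delta^2)<K .
\end{equation}

It remains to remove the assumption. Consider the set of $\lambda\in(\lambda',\infty)$ with $|\Jc(\lambda)|<K$. It contains all large $\lambda$, and it is open because the residual is continuous. It is also closed in $(\lambda',\infty)$. Indeed, along a convergent sequence of its points, a subsequence of optimizers converges to an optimizer $u$ with $|\Ic(u)\cup S'|<K$, and (\ref{gap}) applies. So it is the whole interval, and (\ref{gap}) holds for every $\lambda>\lambda'$.

For sharpness, take integers $1\leqslant s<N$ with $N/s<1/(1-\delta^2)$. Let $h\in\R^N$ have $s$ entries equal to $N/s$ and the others equal to $-\eta$. For $\eta=0$ we have $\|\one-h\|^2/\|h\|^2=1-s/N<\delta^2$, so this ratio stays below $\delta^2$ for small $\eta>0$. A multiple $M$ of a reflection then satisfies $Mh=\one-h$ and $\|M\|\leqslant\delta$. Let $A=(I+M)^{1/2}$, $u=\eta\one$ and $u'=u+h$, and define $y$ by $A^T(y-Au)=2\cdot\one$. Then $A^T(y-Au')=\one$. By (\ref{kkt}), $u$ is the optimizer at $\lambda=2$ and has $N$ nonzero entries, while $u'$ is the optimizer at $\lambda'=1$ and has $s$.
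\end{proof}

\begin{remark}
Theorem~\ref{thm:rip} justifies a stopping rule for Homotopy. Let $s<(1-\delta^2)K$. Once the active set has more than $s/(1-\delta^2)$ elements, no optimizer with at most $s$ nonzero entries can occur at a smaller positive $\lambda$.
\end{remark}

\section{Conclusion}\label{sec5}
We proved that monotonicity of the number of nonzero entries for every observation is essentially a property of dictionaries with full column rank. If the coherence is bounded away from one and the recovery level $k$ is at least a multiple of $\log^3n$, the largest possible value of $n-m$ is of order $n/k$. The restriction to $m\geqslant n$ in the diagonal dominance condition is therefore close to unavoidable. With compression, monotonicity still holds under the restricted isometry property up to the sharp factor $1/(1-\delta^2)$.

The absolute constants in Theorems~\ref{thm:main} and \ref{thm:gen} are very large, and we made no attempt to reduce them. Two regimes remain open: recovery levels below the order of $\log^3n$, and dictionaries whose coherence is too close to one for Theorem~\ref{thm:main} to apply.

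\appendix[Proof of Lemma~\ref{lem:cert}]
We use the matrix Chernoff inequality \cite[Theorem 5.1.1]{Tropp15} in the following form. If $X_i$ are independent positive semidefinite $n\times n$ matrices with $\|X_i\|\leqslant L$, then
\[
\Ex\Big\|\sum_iX_i\Big\|\leqslant2\Big\|\sum_i\Ex X_i\Big\|+L\log n .
\]
Let $S$ be the support of the random sign vector $x$, and let $D$ be the diagonal indicator matrix of $S$. We apply the inequality first to rank-one matrices and then to diagonal matrices. For any fixed $M\in\R^{n\times n}$, this gives
\begin{align}
\Ex\|MD\|^2&\leqslant2\|MQ^{1/2}\|^2+\log n\,\max_j\|Me_j\|^2,\label{ch1}\\
\Ex\max_l\sum_{j\in S}M_{lj}^2&\leqslant2\max_l\sum_jq_jM_{lj}^2+\log n\,\|M\|_{\max}^2 .\label{ch2}
\end{align}

Let $H$ be the off-diagonal part of $E$, so that $\|Q^{1/2}HQ^{1/2}\|\leqslant2c_0$. If $D_0$ is the indicator matrix of a uniformly random set, then $H=4\,\Ex[D_0H(I-D_0)]$. Let $D'$ be an independent copy of $D$. For fixed $D_0$, the matrix $DD_0H(I-D_0)D$ has the same law as $D_0(DHD')(I-D_0)$. Hence
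\[
\Ex\|DHD\|\leqslant4\,\Ex\|DHD'\| .
\]
Apply (\ref{ch1}) to $D'$ with $M=DH$. Then apply (\ref{ch1}) to $D$ with $M=Q^{1/2}H^T$, and (\ref{ch2}) with $M=H^T$. We obtain
\begin{align*}
\Ex\|DHD'\|^2&\leqslant2\,\Ex\|DHQ^{1/2}\|^2+\log n\ \Ex\max_j\|DHe_j\|^2\\
&\leqslant2(8c_0^2+c_0)+(2c_0+c_0^2)\leqslant9c_0 .
\end{align*}
The principal submatrix $E_{SS}$ therefore satisfies $\Ex\|E_{SS}\|\leqslant c_0+12\sqrt{c_0}\leqslant13\sqrt{c_0}$. By (\ref{ch2}) we also have $\Ex\max_l\sum_{j\in S}E_{lj}^2\leqslant3c_0/\log n$. By Markov's inequality, with probability at least $1-29\sqrt{c_0}$,
\begin{equation}\label{event}
\|E_{SS}\|\leqslant\frac12\qquad\text{and}\qquad\max_l\sum_{j\in S}E_{lj}^2\leqslant\frac{\sqrt{c_0}}{\log n}.
\end{equation}

Condition on a set $S$ satisfying (\ref{event}). Then $A_S^TW_S=I+E_{SS}$ is invertible, so $A_S$ is injective. The vector $\theta=W_S(I+E_{SS})^{-1}x_S$ satisfies $A_S^T\theta=x_S$. For $l\notin S$,
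\[
\ip{a_l}{\theta}=E_{lS}(I+E_{SS})^{-1}x_S
\]
is a linear combination of independent uniform signs, and its squared coefficients sum to at most $4\sqrt{c_0}/\log n$. By Hoeffding's inequality and a union bound, $\|A_{S^c}^T\theta\|_\infty<1$ except with probability $2n^{1-1/(8\sqrt{c_0})}$. In that case $x$ is identifiable by Lemma~\ref{lem:id}(c). For $c_0=10^{-8}$, the total probability of failure is below $0.01$. \hfill$\square$

\end{document}
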